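# The cost of not knowing the structure: KWIK bounds for factored MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how often a KWIK (knows what it knows) learner must abstain when predicting the transitions of a factored MDP of unknown structure. There are $n$ state variables and $m$ actions, and the alphabet size and maximum in-degree $D$ are fixed. Li, Littman, Walsh, and Strehl obtained a bound of $\tilde O(mn^{D+3}/\epsilon^2)$. When each variable has at most $\Delta$ children, we prove a lower bound of $\Omega(mn^D\min\{\Delta,\sqrt n\}/\epsilon^2)$. Two efficient algorithms match it up to polylogarithmic factors. The first does so against adaptive environments, over unbounded runs, when $\Delta\le\sqrt n$ is known. The second does so for $\Delta\ge\sqrt n$, which includes the unrestricted class, when the inputs are fixed in advance and the run has polynomial length. For the unrestricted class against adaptive environments, we narrow the exponent of $n$ to the interval $[D+\frac12,D+1]$.

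**Keywords** Knows What It Knows (KWIK) · Factored MDPs · Structure learning · Lower bounds · Distribution testing

## 1 Motivation

Li et al. (2011) showed that efficient exploration follows from a model learner that either predicts accurately or says "I don't know" ($\perp$). Their most elaborate application composes four such learners to handle a factored MDP in which each of $n$ variables has $D$ unknown parents. The resulting number of $\perp$s grows as $n^{D+3}$.

How small can this exponent be? There are about $n^D$ possible parent sets and $n$ variables that might use each one, which suggests $D+1$. On the other hand, each observation reports on all $n$ variables at once, which suggests $D$. We show that the exponent is at least $D+\frac12$, and that this value is attained when the inputs are fixed in advance. A wrong parent set need not be learned. It need only be tested, and one test serves all $n$ variables at a cost proportional to $\sqrt n$.

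Table 1 summarizes the results.

**Table 1** KWIK bounds for fixed alphabet size and in-degree $D$, omitting a factor of $m/\epsilon^2$ and polylogarithmic factors. In the second row these include a power of the logarithm of the run length.

| Children per variable | Environment | Lower bound | Upper bound |
|---|---|---|---|
| At most a known $\Delta\le\sqrt n$ | Adaptive | $n^D\Delta$ | $n^D\Delta$ |
| Unrestricted | Oblivious | $n^{D+1/2}$ | $n^{D+1/2}$ |
| Unrestricted | Adaptive | $n^{D+1/2}$ | $n^{D+1}$ |

Section 2 gives an example, and Sect. 3 fixes the model and reviews earlier work. Section 4 proves the lower bound. Sections 5 and 6 present the algorithms, Sect. 7 draws a consequence for reinforcement learning, and Sect. 8 lists what remains open. The longer proofs are in the appendices.

## 2 An example

A control panel has $n$ switches and $n$ flickering lamps, and each lamp is wired to at most one switch. In truth, every lamp behaves like a fair coin. The environment turns on one switch at a time and asks for the joint distribution of the lamps.

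Before answering, the learner must exclude the possibility that this switch biases $r$ lamps by about $\epsilon/\sqrt r$ each, which would move the joint distribution by about $\epsilon$. Watching the lamps individually takes about $r/\epsilon^2$ observations. Adding up the squared empirical biases of all the lamps takes about $\sqrt n/\epsilon^2$ observations, whatever $r$ is. If a switch can control $\Delta$ lamps, we should therefore expect about $n\min\{\Delta,\sqrt n\}/\epsilon^2$ abstentions.

A general algorithm has a harder job. The environment need never repeat a state, there is no known distribution to test against, and the observations used to examine one switch are affected by the others. Most of our effort goes into showing that these complications cost only polylogarithmic factors in the two settings above.

## 3 Formal definition and related work

### 3.1 Definition

An input is a state $x\in\{0,\dots,N-1\}^n$ together with one of $m$ actions $a$. The target is a next-state distribution
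$$h^*(z\mid x,a)=\prod_{j=1}^n h_j^*\big(z[j]\mid x[P_j],a\big),\qquad |P_j|\le D,$$
whose parent sets $P_j$ and tables $h_j^*$ are unknown. For $1\le\Delta\le n$, let $\mathcal H_\Delta$ be the class of targets in which each variable belongs to at most $\Delta$ parent sets. Thus $\mathcal H_n$ is the class in Sect. 7.8 of Li et al. (2011). Transition probabilities may be arbitrarily small or zero.

On each input, the learner either outputs a distribution or outputs $\perp$ and observes a fresh sample from $h^*(\cdot\mid x,a)$. It has *KWIK bound* $B$ if, with probability at least $1-\delta$, every prediction has total variation error less than $\epsilon$ and there are at most $B$ abstentions.

An *adaptive* environment chooses inputs using the entire history, including the observations, and may continue forever. An *oblivious* environment fixes at most $T$ inputs in advance. The learner knows $T$ and receives these inputs one at a time.

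Throughout, $N\ge2$ and $D\ge1$ are constants, and $n\ge\max\{D,2\}$. The notation $\tilde O$ hides a power of $\ln(mn/(\epsilon\delta))$, or of $\ln(mnT/(\epsilon\delta))$ in the oblivious case. This power, and all constants denoted $C$, may depend on $N$ and $D$.

### 3.2 Earlier bounds for unknown structure

Strehl et al. (2007) gave a polynomial bound for this problem. The `noisy union` approach of Diuk et al. (2009) and Li et al. (2011) improved it to
$$O\!\left(\frac{n^{D+3}mDN^{D+1}}{\epsilon^2}\ln\frac{nmN}{\delta}\right).$$
Diuk et al. also proved a lower bound for a single union, which does not address how the costs of the $n$ variables combine. Chakraborty and Stone (2011) and Guo and Brunskill (2017) treat unknown in-degree and feature selection under additional assumptions. Rosenberg and Mansour (2021) bound regret under unknown structure, an objective that does not require certified predictions.

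Likelihood confidence sets (see Liu et al. 2023) combined with an eluder-dimension argument (Russo and Van Roy 2013) give a routine route to the exponent $D+1$. We regard that exponent as the benchmark and claim little novelty for the last upper bound in Table 1. The other two upper bounds improve on it polynomially.

### 3.3 Other related work

The rate $\sqrt n/\epsilon^2$ for testing one known product distribution is due to Canonne et al. (2017) and Daskalakis and Pan (2017). Our lower bound uses the standard sparse-mixture argument (see Baraud 2002). Our test adapts the learn-then-test $\chi^2$ method of Acharya et al. (2015) to samples that are not identically distributed.

We also borrow the potential argument for weighted majority (Littlestone and Warmuth 1994), selection among plausible estimates in the manner of Lepski (1990), random label requests (Cesa-Bianchi et al. 2005), and independent levels (Auer 2002). KWIK bounds for oblivious inputs with logarithmic dependence on $T$ appear in Cesa-Bianchi et al. (2009).

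## 4 A lower bound

**Theorem 1** *Let $\epsilon\le1/100$, $\delta\le1/4$, $r=\min\{\Delta,\lfloor\sqrt n\rfloor\}$, and $\nu=\lfloor r/(1000\epsilon^2)\rfloor$. Every KWIK bound for $\mathcal H_\Delta$ satisfies*
$$B\ \ge\ \frac3{10}\,m\binom nD\nu\ =\ \Omega\!\left(\frac{mn^D\min\{\Delta,\sqrt n\}}{\epsilon^2}\right).$$
*This holds even for oblivious environments with $T=m\binom nD\nu$.*

*Proof* Under the null target, the next-state variables are independent fair bits. For each action $a$ and set $P$ of $D$ variables, the environment presents a block of $\nu$ copies of $(\mathbf 1_P,a)$, where $\mathbf 1_P$ is the indicator vector of $P$.

For a set $S$ of $r$ variables, define an alternative $h_{P,a,S}\in\mathcal H_\Delta$ as follows. The variables in $S$ have parent set $P$. When the action is $a$ and $x[P]$ is all ones, each of them equals one with probability $(1+\alpha)/2$, where $\alpha=10\epsilon/\sqrt r$. Everything else is as under the null. On the presented inputs, the two targets differ only in block $(P,a)$.

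In that block the likelihood ratio of one observation is $W=\prod_{j\in S}(1+\alpha\zeta_j)$, where the $\zeta_j$ are fair signs under the null. Write $W=1+\alpha\sum_{j\in S}\zeta_j+R$. Orthogonality gives $\mathbf ER^2=(1+\alpha^2)^r-1-r\alpha^2\le(r\alpha^2)^2$. Hölder's inequality and the fourth moment give $\mathbf E|\sum_{j\in S}\zeta_j|\ge\sqrt{r/3}$. Hence
$$\mathbf E|W-1|\ge10\epsilon/\sqrt3-100\epsilon^2>4\epsilon,$$
so no prediction in this block is accurate for both targets.

Now choose $S$ uniformly, and let $S'$ be an independent copy. The $\chi^2$ divergence of the resulting mixture from the null, over all $\nu$ potential observations in the block, satisfies
$$1+\chi^2=\mathbf E(1+\alpha^2)^{\nu|S\cap S'|}\le\exp\!\Big(\frac{r^2}n\big(e^{\nu\alpha^2}-1\big)\Big)\le\exp(e^{0.1}-1).$$
Here we used $\mathbf E(1+y)^{|S\cap S'|}\le\sum_l\binom rl(yr/n)^l\le e^{yr^2/n}$ for $y\ge0$. The total variation between the two laws is thus at most $\frac12\sqrt{\chi^2}<1/5$.

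Let $E_{P,a}$ be the event that some prediction in the block is accurate for the null. It has probability at most $\delta$ under each alternative, and hence at most $\delta+1/5$ under the null. Let $G$ be the event that both KWIK requirements hold under the null. On $G\setminus E_{P,a}$, which has probability at least $1-2\delta-1/5\ge3/10$, the learner abstains throughout the block. Summing over blocks bounds $\mathbf E[\mathbf 1_G\cdot\#\{\perp\}]$ from below by the stated quantity, and this expectation is at most $B$. □

## 5 Learning against an adaptive environment

### 5.1 Problem formulation

Running one learner per action, with confidence parameter $\delta/m$, reduces both upper bounds to $m=1$. We drop the action from now on.

A *scope* is a set of at most $D$ variables, and there are $d=\Theta(n^D)$ scopes. A *$P$-function* maps states to $[0,1]$ and depends only on $x[P]$. It takes at most $V=N^D$ values.

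A *coordinate* $i=(j,v)$ is a variable together with a value, so there are $k=nN$ coordinates. Put $P_i=P_j$, $p_i(x)=h_j^*(v\mid x[P_j])$, and $f_i=\sqrt{p_i}$. An observation $z$ supplies the indicator $y_i=\mathbf 1\{z[j]=v\}$, whose mean is $p_i(x)$.

Estimates $\hat f_i>0$ define a product distribution $\hat h$, obtained by squaring them and normalizing within each variable. We have
$$\mathrm{TV}\big(\hat h,h^*(\cdot\mid x)\big)^2\le4\sum_i\big(\hat f_i-f_i(x)\big)^2.\tag{1}$$
Indeed, total variation is at most the $\ell_2$ distance between square roots. The square of that distance is subadditive over products, and normalizing a vector at most doubles its distance from a unit vector.

Our algorithms have two parameters. The first is a power of two $M\ge4$ that exceeds the number of stored inputs. The second is the least odd integer
$$L\ge C_0\big(\ln(nMT/\delta)\big)^{V+2},$$
where $C_0$ is a sufficiently large constant. In this section, set $T=1$ in this formula.

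### 5.2 Solution

We first attach an uncertainty to each scope, using only a sequence of inputs $x_1,x_2,\dots$ of length at most $M$.

Let $\mathcal B_P$ be the set of Boolean $P$-functions, and let $\mathcal B=\bigcup_P\mathcal B_P$. Write $\rho_t(b,b')$ for the number of indices $s<t$ with $b(x_s)\ne b'(x_s)$. A *scale* is a number $\sigma\in\{1,2,4,\dots,M\}$.

**Definition 1** The *local majority* $\mu_{b,\sigma}(t)$ is the winner of a vote in which each $b'\in\mathcal B$ votes for $b'(x_t)$ with weight $e^{-\rho_t(b,b')/\sigma}$. Ties go to zero. Index $t$ is *exceptional for $(b,\sigma)$* if $b(x_t)\ne\mu_{b',\sigma}(t)$ for some $b'$ with $\rho_t(b,b')\le\sigma$. The *uncertainty* $u_P(t)$ is the largest $1/\sigma$ such that $t$ is exceptional for some $(b,\sigma)$ with $b\in\mathcal B_P$. It is zero if there is no such pair.

A *candidate* is a pair $(P,g)$, where $g$ is a $P$-function and $g^2$ takes values in $\{1/M,\dots,(M-1)/M\}$. Its score for coordinate $i$ is the log-likelihood of the training indicators $y_i$ under the Bernoulli means $g(x)^2$. It is *plausible for $i$* if this score is within $L/4$ of the best score.

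The *default prediction* at $t$ selects, for each $i$, a plausible candidate $(P,g)$ with the smallest $u_P(t)$ and sets $\hat f_i=g(x_t)$.

**Algorithm 1** `Local Majority`

1. Let $x_1,\dots,x_{t-1}$ be the stored inputs, and call the current input $x_t$.
2. Compute $U(t)=n\,u_\emptyset(t)+\Delta\sum_{P\ne\emptyset}u_P(t)$.
3. If $U(t)<\epsilon^2/L^2$, output the default prediction.
4. Otherwise output $\perp$, store $x_t$, and use its observation for training.

**Theorem 2** *Given $\Delta$ and a suitable $M$, Algorithm 1 learns $\mathcal H_\Delta$ against adaptive environments with a KWIK bound of $\tilde O(mn^D\Delta/\epsilon^2)$, in polynomial time per step.*

### 5.3 Analysis

The analysis rests on three lemmas, proved in Appendix A. The first says that a scope is seldom uncertain.

**Lemma 1** *For every scope $P$ and every input sequence of length at most $M$, $\sum_tu_P(t)\le L$.*

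The second says that two functions that agreed in the past can separate only when one of their scopes is uncertain. The useful feature is that the bound has a separate term for each scope.

**Lemma 2** *Let $g$ be a $P$-function and $g'$ a $P'$-function. If $\sum_{s<t}(g(x_s)-g'(x_s))^2\le K$ with $K\ge1$, then*
$$\big(g(x_t)-g'(x_t)\big)^2\le8V^2K\big(u_P(t)+u_{P'}(t)\big).$$

The third is a standard likelihood bound, in a form that also serves Sect. 6.

**Lemma 3** *Suppose that at most $M$ inputs are stored, possibly adaptively. Suppose each is used for training with conditional probability at least $1/2$, independently of its observation. With probability at least $1-\delta/(4T)$, at all times and for all $i$:*

1. *some candidate with scope $P_i$ is plausible for $i$;*
2. *every $(P,g)$ plausible for $i$ satisfies $\sum_x(g(x)-f_i(x))^2\le L$, where the sum is over the inputs stored so far.*

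On this event, Lemma 2 and the choice of the least uncertain scope give
$$\big(\hat f_i-f_i(x_t)\big)^2\le16V^2L\,u_{P_i}(t).\tag{2}$$
The error in each coordinate is thus controlled by the uncertainty of its true scope, although the learner does not know that scope.

*Proof of Theorem 2* A nonempty scope is the parent set of at most $\Delta$ variables, so $\sum_iu_{P_i}(t)\le NU(t)$. By (1) and (2), every prediction has squared error at most $64V^2N\epsilon^2/L<\epsilon^2$.

By Lemma 1, the sum of $U(t)$ over the first $M$ or fewer abstentions is at most $(n+\Delta d)L$. Their number is therefore at most $(n+\Delta d)L^3/\epsilon^2$. Take $M$ to be the least power of two exceeding this quantity, which is possible because $L$ is polylogarithmic in $M$. The count then never reaches $M$, even if the target is outside the class. There are at most $d2^V$ Boolean functions and $dM^V$ candidates, so each step takes polynomial time. □

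## 6 Testing instead of learning

When $\Delta=n$, Algorithm 1 allows for the possibility that an uncertain scope is the parent set of every variable. We now test that possibility.

**Theorem 3** *Against oblivious environments with at most $T$ inputs, Algorithm 2 learns $\mathcal H_n$ with a KWIK bound of $\tilde O(mn^{D+1/2}/\epsilon^2)$, in polynomial time per step. Both the bound and the running time depend polylogarithmically on $T$.*

### 6.1 Solution

The learner keeps separate training and test observations. Plausibility is computed from the training observations. Local majorities and uncertainties are computed from the sequence $x_1,\dots,x_{t-1}$ of earlier test inputs, followed by the current input $x_t$. Set
$$\eta=\frac{\epsilon^2}{kL^2},\qquad\omega=\frac{\eta\sqrt k}{L^2}=\frac{\epsilon^2}{\sqrt k\,L^4}.$$

**Cells.** To examine a scope $P$, we could compare the prediction with all past observations that share the value $x_t[P]$. Variables with other parents would then raise too many false alarms. We avoid this by also matching some local majorities.

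A *type* consists of a scope $P$ and a set of fewer than $V$ pairs $(b,\sigma)$ with $b\in\mathcal B_P$. The *signature* of an index $s$ under this type records $x_s[P]$, $u_P(s)$, and $\mu_{b,\sigma}(s)$ for each listed pair. A *cell* is specified by a type and a signature with $u_P\ge\eta$, and it contains the indices having that signature. There are at most $Cd(\ln M)^{V+1}\le dL$ cells.

Each candidate $(P,g)$ determines a type with scope $P$. Let $\alpha_0<\alpha_1<\cdots$ be the values of $g$, and let $\beta_l=\alpha_l-\alpha_{l-1}$. For $l\ge1$, the type lists $(b_l,\sigma_l)$, where $b_l=\mathbf 1\{g\ge\alpha_l\}$ and $\sigma_l$ is the least scale that is at least $\min\{M,4L/\beta_l^2\}$.

**Dense sets.** Call $A\subseteq\{1,\dots,t\}$ *dense* if every $s\in A$ satisfies
$$\sum_Pu_P(s)+\sum_{c\ni s}\frac1{|c\cap A|}\le\omega,\tag{3}$$
where $c$ ranges over cells. Unions of dense sets are dense, so there is a largest one, $A_t$. It can be found by repeatedly deleting indices that violate (3).

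**Statistics.** Suppose $t\in A_t$, and let $c$ be a cell containing $t$. Put $n_c=|c\cap A_t|$, so that $n_c\ge1/\omega$. Let $J_c$ be the set of coordinates having a plausible candidate of the same type as $c$. Let $q_i=\hat f_i^2$, using the default prediction.

By a fixed rule, form $L$ disjoint groups of size $\nu=\lfloor(n_c-1)/L\rfloor\ge n_c/(2L)$ from $(c\cap A_t)\setminus\{t\}$. For each group compute
$$Y=\sum_{i\in J_c}\frac1{\nu(\nu-1)}\sum_{s\ne s'}\frac{(y_{s,i}-q_i)(y_{s',i}-q_i)}{q_i+\eta},\tag{4}$$
where $s,s'$ range over the group. Let $Y_c$ be the median of these $L$ numbers. The current input is *accepted* if $t\in A_t$ and $\sum_{c\ni t}Y_c\le\epsilon^2/100$. Otherwise it is *rejected*.

**Levels.** Sampling the rejected inputs would make the stored inputs depend on the test noise. We instead sample at random and pass rejected inputs to an independent copy of the learner.

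Round $T$ up to a power of two. Put $T_\ell=T/2^\ell$ and $B=\lceil16dL^6\sqrt k/\epsilon^2\rceil$, and take the least power of two $M$ with $M>4B$. Each level has its own data, and every input starts at level zero.

**Algorithm 2** `Learn and Test`, at level $\ell$

1. If $T_\ell<2B$, output $\perp$ and skip the remaining steps.
2. Determine whether the input is accepted.
3. Independently mark it *training* with probability $B/T_\ell$ or *test* with probability $B/T_\ell$. Otherwise leave it unmarked.
4. If it is marked, output $\perp$ and store it, with its observation, under that mark.
5. If it is unmarked, output the default prediction when it was accepted, and pass it to level $\ell+1$ when it was rejected.

A level *overflows* if it receives more than $T_\ell$ inputs or draws more than $4B$ marks. From then on it makes arbitrary predictions. There are therefore never more than $4B(1+\log_2T)$ abstentions.

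### 6.2 Analysis

The next lemma explains the definition of a cell. Any function that resembles a candidate is nearly constant on the cells of that candidate's type, except where its *own* scope is uncertain.

**Lemma 4** *Let $(P,g)$ be a candidate, and let $f$ be a $P'$-function with $\sum_{s<t}(f(x_s)-g(x_s))^2\le L$. If $s<t$ and $t$ have the same signature under the type of $(P,g)$, then*
$$\big(f(x_s)-f(x_t)\big)^2\le72V^2L\big(u_{P'}(s)+u_{P'}(t)\big).$$

The bound does not involve $u_P$. False alarms can therefore be charged to the true scopes, whose total uncertainty is small by Lemma 1. This leads to the following guarantee. Both lemmas are proved in Appendix B.

**Lemma 5** *Suppose a level with $T_\ell\ge2B$ receives a fixed sequence of at most $T_\ell$ inputs. With probability at least $1-\delta/T$, it does not overflow, all its predictions are accurate, and it passes on at most $T_\ell/2$ inputs.*

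*Proof of Theorem 3* Draw all potential observations in advance. The sequence reaching level $\ell$ is determined by the marks and observations of earlier levels, and those levels never observe an input that they pass on. Conditionally on their entire run, level $\ell$ therefore faces a fixed sequence with fresh marks and observations.

Apply Lemma 5 successively to the at most $T$ levels. With probability at least $1-\delta$, no level overflows and all predictions are accurate. The number of abstentions is at most $4B(1+\log_2T)=\tilde O(n^{D+1/2}/\epsilon^2)$. Each computation enumerates only polynomially many candidates, cells, and stored inputs. □

## 7 An application in reinforcement learning

Theorem 3 of Li et al. (2011) shows that, with known rewards in $[0,1]$ and discount factor $\gamma$, `KWIK-Rmax` has sample complexity of exploration
$$O\!\left(\frac{B'}{\epsilon(1-\gamma)^2}\ln\frac1\delta\ln\frac1{\epsilon(1-\gamma)}\right).$$
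Here $B'$ is a KWIK bound for the transitions at $\ell_1$ accuracy $\epsilon(1-\gamma)^2/16$ and confidence parameter $\delta/4$. Substituting Theorem 2 gives
$$\tilde O\!\left(\frac{mn^D\Delta}{\epsilon^3(1-\gamma)^6}\right),$$
where logarithms of $1/(1-\gamma)$ are also hidden. Compared with their bound, this saves a factor of $n^2$ in general and $n^3$ for bounded out-degree. Algorithm 2 cannot be substituted, because the states an agent visits depend on its earlier observations.

## 8 Conclusion and future work

For fixed $N$ and $D$, we determined the optimal KWIK bound up to polylogarithmic factors in two settings: adaptive environments with out-degree at most $\sqrt n$, and oblivious environments of polynomial length with any out-degree. Three questions remain.

First, we have not determined the exponent for $\mathcal H_n$ against adaptive environments. Such an environment can correlate later inputs with earlier noise, which invalidates our analysis of (4).

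Second, our constants and logarithmic powers grow rapidly with $N^D$, whereas the bound of Li et al. is polynomial in $N$. It would be useful to obtain our dependence on $n$ together with theirs on $N$.

Finally, Theorem 1 concerns prediction of the whole next-state distribution. An agent that needs only to act well may be able to do better.

## Appendix A: Proofs for Sect. 5

### A.1 Proof of Lemma 1

Fix $\sigma$, and let $Z_t(b)=\sum_{b''\in\mathcal B}e^{-\rho_t(b,b'')/\sigma}$. This quantity starts at $|\mathcal B|$, never increases, and is always at least one.

Suppose $t$ is exceptional for $(b,\sigma)$, with witness $b'$. The voters that disagree with $b$ at $x_t$ carry at least half of $Z_t(b')$. By the triangle inequality, the weights of any voter around $b$ and around $b'$ differ by a factor of at most $e$. Those voters therefore carry at least $Z_t(b)/(2e^2)$ around $b$.

Their weights around $b$ are now multiplied by $e^{-1/\sigma}\le1-1/(2\sigma)$, so $Z_{t+1}(b)\le(1-1/(30\sigma))Z_t(b)$. Thus $(b,\sigma)$ has at most $30\sigma\ln|\mathcal B|$ exceptional indices, and
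$$\sum_tu_P(t)\le30\cdot2^V(1+\log_2M)\ln(d2^V)\le L.\qquad\square$$

### A.2 Proof of Lemma 2

We may assume $\beta=g(x_t)-g'(x_t)>0$. The two functions take at most $2V$ values in all. Hence $[g'(x_t),g(x_t)]$ contains an open interval of length at least $\beta/(2V)$ that avoids all these values. Thresholding inside this interval gives $b\in\mathcal B_P$ and $b'\in\mathcal B_{P'}$ that disagree at $x_t$.

Each earlier disagreement contributes at least $\beta^2/(4V^2)$ to the sum in the hypothesis, so $\rho_t(b,b')\le4V^2K/\beta^2$. The least scale $\sigma\ge\rho_t(b,b')$ is then at most $8V^2K/\beta^2$. One of $b(x_t)$ and $b'(x_t)$ differs from $\mu_{b,\sigma}(t)$, so $t$ is exceptional for $(b,\sigma)$ or $(b',\sigma)$. It follows that $u_P(t)+u_{P'}(t)\ge1/\sigma\ge\beta^2/(8V^2K)$. □

### A.3 Proof of Lemma 3

Fix $i$, and write $\Lambda(g)$ for the score of $g$. For one training observation, the expected square root of the likelihood ratio of $g$ to $f_i$ is at most $1-\frac12(g(x)-f_i(x))^2$. Since training has probability at least $1/2$,
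$$\exp\Big(\tfrac12\big(\Lambda(g)-\Lambda(f_i)\big)+\tfrac14\sum_x\big(g(x)-f_i(x)\big)^2\Big)$$
is a supermartingale starting at one. By the maximal inequality, its exponent stays below $L/16$ for all coordinates and candidates, except with probability $kdM^Ve^{-L/16}\le\delta/(4T)$. In particular, every score is at most $\Lambda(f_i)+L/8$.

Round $(1-2/M)p_i+1/M$ to the nearest grid value, and let $g^\circ$ be its square root. The candidate $(P_i,g^\circ)$ gives each outcome at least $1-2/M$ times its true probability. Hence $\Lambda(g^\circ)\ge\Lambda(f_i)-4$, which proves the first claim.

Every plausible $g$ consequently has $\Lambda(g)\ge\Lambda(f_i)-4-L/4$. The bound on the exponent now gives $\sum_x(g(x)-f_i(x))^2\le L/4+8+L/2\le L$. □

## Appendix B: Proofs for Sect. 6

### B.1 Proof of Lemma 4

Round $f$ to the nearest value of $g$, breaking ties downward, to obtain a $P'$-function $f'$. Pointwise, $|f-f'|\le|f-g|$ and $|f'-g|\le2|f-g|$. Lemma 2 gives
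$$\big(f(x_r)-f'(x_r)\big)^2\le16V^2L\,u_{P'}(r),\qquad r\in\{s,t\}.$$

Write $f'=\alpha_0+\sum_l\beta_lb_l'$, where $b_l'=\mathbf 1\{f'\ge\alpha_l\}\in\mathcal B_{P'}$. Wherever $b_l'\ne b_l$, we have $|f'-g|\ge\beta_l$. Therefore
$$\rho_s(b_l,b_l')\le\rho_t(b_l,b_l')\le\min\{M,4L/\beta_l^2\}\le\sigma_l\le8L/\beta_l^2.$$

The local majority $\mu_{b_l,\sigma_l}$ is the same at $s$ and $t$. If $b_l'(x_s)\ne b_l'(x_t)$, one of these indices is thus exceptional for $(b_l',\sigma_l)$, and so $\beta_l^2\le8L(u_{P'}(s)+u_{P'}(t))$. Since there are fewer than $V$ terms,
$$\big(f'(x_s)-f'(x_t)\big)^2\le8V^2L\big(u_{P'}(s)+u_{P'}(t)\big).$$
Combine the three differences using $(a+b+c)^2\le3(a^2+b^2+c^2)$. □

### B.2 The statistic of one group

Consider (4) for a fixed set $J$ of coordinates, fixed numbers $q_i\in[0,1]$, and $\nu\ge2$ independent observations. Let $p_{s,i}=\mathbf Ey_{s,i}$, let $\bar p_i$ be its average over $s$, and define
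$$X=\sum_{i\in J}\frac{(\bar p_i-q_i)^2}{q_i+\eta}.$$

**Lemma 6** *Suppose $\eta k\le1$ and $\nu\ge1/(\eta\sqrt k)$. Suppose also that $(\sqrt{p_{s,i}}-\sqrt{p_{s',i}})^2\le\sqrt\eta$ for all $s,s'$ and all $i\in J$. Then $|Y-X|\le X/2+C\sqrt k/\nu$ with probability at least $3/4$.*

*Proof* Put $\theta=\sqrt k/\nu$. The assumptions give $\theta\le1$ and $1/(\eta\nu^2)\le\theta$. Write $w_i=q_i+\eta$, $e_i=\bar p_i-q_i$, and $a_i=|e_i|/\sqrt{w_i}$. Then $X=\sum_ia_i^2$ and
$$\bar p_i/w_i\le1+a_i/\sqrt\eta.\tag{5}$$

Let $v_i=\nu^{-1}\sum_s(p_{s,i}-\bar p_i)^2$. Expanding (4) gives $\mathbf EY=X-\sum_iv_i/((\nu-1)w_i)$. The last assumption implies $(p_{s,i}-p_{s',i})^2\le2\sqrt\eta\,(p_{s,i}+p_{s',i})$, and averaging over $s,s'$ gives $v_i\le2\sqrt\eta\,\bar p_i$. By (5),
$$|\mathbf EY-X|\le\frac{4\sqrt\eta}\nu\Big(k+\sqrt{kX/\eta}\Big)\le4\theta+4\sqrt{\theta X}.$$

For the variance, fix $i$ and let $\xi_s=y_{s,i}-p_{s,i}$. The random part of $\sum_{s\ne s'}(y_{s,i}-q_i)(y_{s',i}-q_i)$ is
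$$2\sum_s\xi_s\big((\nu-1)e_i-(p_{s,i}-\bar p_i)\big)+\sum_{s\ne s'}\xi_s\xi_{s'}.$$
The two sums are uncorrelated. Since $\mathbf{Var}\,\xi_s\le p_{s,i}\le1$ and $\sum_s(p_{s,i}-\bar p_i)^2\le\nu^2\bar p_i^2$, the variance is at most $8\nu^3\bar p_ie_i^2+10\nu^2\bar p_i^2$.

Different variables are independent, and each has only $N$ coordinates. Using (5) again,
$$\mathbf{Var}\,Y\le C\sum_i\Big(\frac{\bar p_i^2}{\nu^2w_i^2}+\frac{\bar p_ie_i^2}{\nu w_i^2}\Big)\le C\big(\theta^2+\theta X+\theta^{1/2}X^{3/2}\big).$$
By Young's inequality, the bias plus two standard deviations is at most $X/2+C\theta$. Chebyshev's inequality completes the proof. □

### B.3 Proof of Lemma 5

We exclude four events, each of probability at most $\delta/(4T)$. Each concerns the run of the level up to any overflow.

**Step 1: The estimates are reliable.** The expected number of marks is at most $2B$, so overflow has probability at most $e^{-2B/3}$. Given the marked positions, each is a training position independently with probability $1/2$. Lemma 3 thus applies, and its sum includes all earlier test inputs. Excluding overflow and the failure of Lemma 3, inequality (2) holds for every input to the level.

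Condition on all marks and training observations. This fixes the cells, the dense sets, the groups, the sets $J_c$, and the numbers $q_i$ for every input. The test observations remain independent.

Suppose $t\in A_t$, $c\ni t$, and $i\in J_c$. For $s,s'\in c\cap A_t$, apply Lemma 4 to compare each with $t$. Together with (3), this gives
$$\big(f_i(x_s)-f_i(x_{s'})\big)^2\le CL\omega\le\sqrt\eta.$$
Also, $\nu\ge1/(2L\omega)\ge1/(\eta\sqrt k)$. Lemma 6 therefore applies to every group.

By Hoeffding's inequality, its conclusion holds for a majority of the $L$ groups, except with probability $e^{-L/8}$. A union bound over inputs and cells costs $TdLe^{-L/8}\le\delta/(4T)$. This is the third excluded event.

Let $X_c^-$ and $X_c^+$ be the smallest and largest values of $X$ among the groups of $c$. By (3), the sum of $\sqrt k/\nu$ over the cells containing $t$ is at most $2L\sqrt k\,\omega=2\epsilon^2/L^3$. Hence
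$$\frac12\sum_{c\ni t}X_c^--\frac{C\epsilon^2}{L^3}\ \le\ \sum_{c\ni t}Y_c\ \le\ \frac32\sum_{c\ni t}X_c^++\frac{C\epsilon^2}{L^3}.\tag{6}$$

**Step 2: Accepted predictions are accurate.** By (2), the coordinates with $u_{P_i}(t)<\eta$ contribute at most $CLk\eta=C\epsilon^2/L$ to the sum in (1).

Consider any other coordinate $i$. It has a plausible candidate with scope $P_i$, and $t$ lies in a cell $c$ of that candidate's type. Then $i\in J_c$, and all inputs in $c$ agree with $x_t$ on $P_i$. Thus $\bar p_i=p_i(x_t)$ in every group of $c$.

For $p,q\in[0,1]$, distinguishing whether $\max\{p,q\}\ge\eta$ shows that
$$(\sqrt p-\sqrt q)^2\le\eta+\frac{2(p-q)^2}{q+\eta}.$$
For an accepted input, (6) now gives
$$\sum_i\big(\hat f_i-f_i(x_t)\big)^2\le\frac{C\epsilon^2}L+2\sum_{c\ni t}X_c^-\le\frac{C\epsilon^2}L+\frac{4\epsilon^2}{100}<\frac{\epsilon^2}4.$$
The prediction is accurate by (1).

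**Step 3: Few test inputs lie outside their dense set.** In this step and the next, $t$ runs over the actual sequence of test inputs. Signatures and uncertainties do not change when this sequence is extended, so $A_t\subseteq A_{t+1}$.

Let $F=\{t:t\notin A_t\}$. No nonempty subset of $F$ is dense, since its largest element $t$ would belong to $A_t$. We can therefore delete the elements of $F$ one at a time, each violating (3) relative to the set that remains just before its deletion.

Add these violations. Each scope contributes at most $L$ by Lemma 1, and each cell contributes a harmonic sum of at most $1+\ln M\le L$. Consequently,
$$|F|\le2dL^2/\omega=2dL^6\sqrt k/\epsilon^2.\tag{7}$$

**Step 4: Few other test inputs are rejected.** Fix $t\in A_t$, a cell $c\ni t$ with scope $P$, a group of $c$, and $i\in J_c$. Since $u_P$ is constant on $c$, Lemma 1 gives
$$\eta\le u_P(t)\le L/n_c.\tag{8}$$

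Let $\psi_i$ be the average of $(f_i(x_s)-\hat f_i)^2$ over the group. We bound it in two ways. First, Lemma 4 and (2) give
$$\psi_i\le CL^2\Big(u_{P_i}(t)+\frac1{n_c}\sum_{s\in c\cap A_t}u_{P_i}(s)\Big).\tag{9}$$

Second, let $(P,g)$ be a plausible candidate witnessing $i\in J_c$. The function $g$ is constant on $c$, and the group average of $(f_i-g)^2$ is at most $L/\nu$. The candidate chosen by the default prediction has uncertainty at most $u_P(t)$, so Lemma 2 with $K=4L$ gives $(g(x_t)-\hat f_i)^2\le CLu_P(t)$. With (8), this yields
$$\psi_i\le CL^2/n_c.\tag{10}$$

Writing $f_i^2-\hat f_i^2=2\hat f_i(f_i-\hat f_i)+(f_i-\hat f_i)^2$ and averaging gives $|\bar p_i-q_i|\le2\sqrt{q_i\psi_i}+\psi_i$. By (8) and (10),
$$\frac{(\bar p_i-q_i)^2}{q_i+\eta}\le8\psi_i+\frac{2\psi_i^2}\eta\le\frac{CL^2}{\eta n_c}\,\psi_i.$$

Let $U^*(s)=\sum_iu_{P_i}(s)$, so that $\sum_sU^*(s)\le kL$ by Lemma 1. Substituting (9) and summing over coordinates and cells, we obtain
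$$\sum_{c\ni t}X_c^+\le\frac{CL^4}\eta\Big(\omega U^*(t)+\sum_{c\ni t}\frac1{|c\cap A_t|^2}\sum_{s\in c\cap A_t}U^*(s)\Big).\tag{11}$$

We sum (11) over all $t$ with $t\in A_t$. To bound the coefficient of a given $U^*(s)$ in the double sum, let $t_0$ be the first index with $s\in A_{t_0}$. For a cell $c\ni s$, the sizes $|c\cap A_t|$ increase strictly along the indices $t\ge t_0$ with $t\in c\cap A_t$. Their inverse squares therefore sum to at most $2/|c\cap A_{t_0}|$. By (3), the coefficient is at most $2\omega$. Hence
$$\sum_{t:\,t\in A_t}\ \sum_{c\ni t}X_c^+\le\frac{CL^4}\eta\cdot3\omega kL\le CL^3k^{3/2}.$$

By (6), each rejected $t\in A_t$ contributes at least $\epsilon^2/300$ to this sum. There are thus at most $CL^3k^{3/2}/\epsilon^2$ of them. Since $k\le Nd$, adding (7) shows that at most $3dL^6\sqrt k/\epsilon^2<B/4$ test inputs are rejected.

**Step 5: Few inputs are passed on.** Remove the conditioning. Rejection is decided before the mark is drawn, so successive rejected inputs are marked as test inputs independently with probability $B/T_\ell$. By Chernoff's bound, the probability that there are $T_\ell/2$ rejections, of which fewer than $B/4$ are marked as test inputs, is at most $e^{-B/16}$. This is the fourth excluded event. Outside the four events, Step 4 shows that fewer than $T_\ell/2$ inputs are rejected, and only rejected inputs are passed on. □

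## References

Acharya, J., Daskalakis, C., & Kamath, G. (2015). Optimal testing for properties of distributions. In *NIPS*.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, *3*, 397–422.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, *8*, 577–606.

Canonne, C. L., Diakonikolas, I., Kane, D. M., & Stewart, A. (2017). Testing Bayesian networks. In *COLT*.

Cesa-Bianchi, N., Lugosi, G., & Stoltz, G. (2005). Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, *51*, 2152–2162.

Cesa-Bianchi, N., Gentile, C., & Orabona, F. (2009). Robust bounds for classification via selective sampling. In *ICML*.

Chakraborty, D., & Stone, P. (2011). Structure learning in ergodic factored MDPs without knowledge of the transition function's in-degree. In *ICML*.

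Daskalakis, C., & Pan, Q. (2017). Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. In *COLT*.

Diuk, C., Li, L., & Leffler, B. R. (2009). The adaptive k-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. In *ICML*.

Guo, Z. D., & Brunskill, E. (2017). Sample efficient feature selection for factored MDPs. arXiv:1703.03454.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, *35*, 454–466.

Li, L., Littman, M. L., Walsh, T. J., & Strehl, A. L. (2011). Knows what it knows: a framework for self-aware learning. *Machine Learning*, *82*, 399–443.

Littlestone, N., & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, *108*, 212–261.

Liu, Q., Netrapalli, P., Szepesvári, C., & Jin, C. (2023). Optimistic MLE: a generic model-based algorithm for partially observable sequential decision making. In *STOC*.

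Rosenberg, A., & Mansour, Y. (2021). Oracle-efficient regret minimization in factored MDPs with unknown structure. In *NeurIPS*.

Russo, D., & Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*.

Strehl, A. L., Diuk, C., & Littman, M. L. (2007). Efficient structure learning in factored-state MDPs. In *AAAI*.
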